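# Offline and Online KL-Regularized RLHF between Local and Central Label Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Thareja, Vepakomma and Orabona (2025) protect preference labels in KL-regularized reinforcement learning from human feedback (RLHF) by randomized response, at the cost of a factor $1/\epsilon^2$. The usual remedies for this factor are shuffling, secure aggregation and pan-privacy. We determine how much they can help when prompts and responses are public.

For $N$ reward functions, $n$ annotators, inverse temperature $\beta$ and single-policy concentrability $C$, the offline minimax gap under robust aggregation or pan-privacy is of order

$$\frac{\beta C}{n}\left[\log N+\frac1{\epsilon^2}\log\left(1+\frac{\epsilon\sqrt N}{\beta}\right)\right].$$

This holds for small $\delta$ and gaps below $1/\beta$, up to a factor $\log(2/\delta)$ under the square root. The lower bound includes robust multi-message shuffling. Once $N\ge(\beta/\epsilon)^3$, these models therefore improve on randomized response by at most a constant factor. A trusted curator, in contrast, achieves $O(C(\beta+1/\epsilon)\log N/n)$. In the online setting with $K$ responses and a large class, we show that the minimax regret is $\beta K\log N/\epsilon^2$ up to a factor $\log K$.

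## 1 INTRODUCTION

KL-regularized RLHF fits a policy to pairwise preferences while keeping it close to a reference policy. Its objective is

$$J(\pi)=\mathbb E_{s\sim d_0,\,a\sim\pi(\cdot|s)}\left[r^*(s,a)-\beta^{-1}\log\frac{\pi(a|s)}{\pi_{\rm ref}(a|s)}\right].$$

With $\pi^*$ the maximizer, an offline learner is judged by $\mathrm{SubOpt}(\pi)=J(\pi^*)-J(\pi)$. An online learner is judged by its regret, the sum of these gaps over $T$ rounds.

Wu et al. (2025) study this problem when each annotator privatizes her label by randomized response (RR). Privacy multiplies both their gap and their regret by about $1/\epsilon^2$, and they prove that the offline factor is needed in the local model.

For counting and for multi-armed bandits, the cost of the local model can be avoided without a trusted curator. A shuffler or a secure sum recovers nearly central accuracy (Cheu et al., 2019; Tenenbaum et al., 2021). This suggests our first question.

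*1. In the offline setting, can shuffling, secure aggregation or pan-privacy remove the factor $1/\epsilon^2$?*

The known lower bounds for these models do not apply. They show that choosing among $N$ hypotheses takes about $\sqrt N$ samples when the whole record is private (Cheu and Ullman, 2021). With public prompts that conclusion is false, because RR needs only about $\log N/\epsilon^2$ samples. Moreover, a protocol can use the public prompts to decide how labels are combined.

An online learner can also choose which responses are compared, which raises our second question.

*2. In the online setting, can these models achieve smaller regret than RR?*

For all but small reward classes, the answer to both questions is no, up to the logarithmic factors stated below. Our contributions are as follows.

- **Offline lower bound.** Theorem 4.2 proves the rate in the abstract, with no limit on communication or memory. RR is optimal up to constants as soon as $N\ge(\beta/\epsilon)^3$. This threshold does not depend on $n$.
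- **Matching algorithm.** Algorithm 1 attains the rate at every class size, up to the factor $\log(2/\delta)$ under the square root. It shortens the list of candidates by RR and finishes with noisy sums.
- **Prompts known in advance.** Theorem 4.3 lets the learner inspect all prompts and then choose and group annotators adaptively. For large classes, it gains at most a factor $\log(2\beta/\epsilon)$ over RR.
- **Online regret.** Theorems 5.1 and 5.2 show that RR is optimal up to a factor $\log K$ for large classes.

| Privacy model for labels | Offline gap for $N\ge(\beta/\epsilon)^3$ and large $n$ |
|---|---|
| Local | $\Theta(\beta C\log N/(\epsilon^2n))$ |
| Robust shuffling, robust aggregation, pan-privacy | $\Theta(\beta C\log N/(\epsilon^2n))$ |
| Central | $O(C(\beta+1/\epsilon)\log N/n)$ |

## 2 RELATED WORK

**KL-regularized RLHF.** Zhao et al. (2025a) obtain the $1/n$ offline rate under single-policy coverage. At each prompt, our offline instance uses the two-response construction from that paper and from Wu et al. (2025). Wang et al. (2026) give non-private logarithmic regret without an eluder dimension, with a factor exponential in $\beta$.

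**Private RLHF and label privacy.** Chowdhury et al. (2024) study reward estimation under local and central label privacy. Zhao et al. (2025b) study minimax limits of label-private learning. Weng et al. (2026) analyze alignment under RR and corruption, and Cho and Sun (2026) treat central privacy of whole records. We know of no earlier lower bound that separates shuffle or pan-private *label* privacy from central label privacy.

**Intermediate trust models.** Pan-privacy is due to Dwork et al. (2010). Balcer et al. (2021) relate it to robust shuffling by letting uninformative users supply the noise, and we reuse that idea. The closest lower bound is that of Cheu and Ullman (2021), which Zhang et al. (2026) adapt to sparse linear models. Both use privacy of the features. Without robustness, shuffling can simulate the central model (Bitansky et al., 2025), so some robustness condition is needed for our lower bounds.

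**Other techniques.** Our upper bounds build on private hypothesis selection by pairwise tests (Bun et al., 2019; Gopi et al., 2020). Theorem 4.3 uses a decomposition of Forbes and Kelley (2018), who showed that bounded independence plus noise fools small-width branching programs. Chen et al. (2023) extended it to adaptive reading orders. In our argument, privacy takes the place of the bound on width.

## 3 PRELIMINARY

Throughout, $\beta\ge1$, $\epsilon\in(0,1)$ and $\kappa=\tanh(\epsilon/2)\in[\epsilon/3,\epsilon/2]$. The symbols $c,c'$ denote positive universal constants that may change between statements, and $\lesssim$ hides such a constant.

### 3.1 Offline and Online KL-regularized RLHF

The prompt set is countable and the response set $\mathcal A$ is finite. The true reward $r^*$ belongs to a known class $\mathcal F$ of at most $N\ge2$ functions with values in $[0,1]$. The learner knows $d_0$ and $\pi_{\rm ref}$, which the bonus of Wu et al. also requires.

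For a query $x=(s,a^1,a^2)$, write

$$\Delta_r(x)=r(s,a^1)-r(s,a^2),\qquad h_r(x)=\tanh(\Delta_r(x)/2).$$

Under the Bradley–Terry model, the label $y\in\{\pm1\}$ has mean $h_{r^*}(x)$. Let $\pi_r\propto\pi_{\rm ref}\,e^{\beta r}$. Then $\pi^*=\pi_{r^*}$ and

$$\mathrm{SubOpt}(\pi)=\beta^{-1}\,\mathbb E_{s\sim d_0}\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\pi^*(\cdot|s)\big).\tag{1}$$

**Offline.** There are $n$ independent annotators, each with $s\sim d_0$ and $a^1,a^2$ drawn independently from $\pi_{\rm ref}(\cdot|s)$. We assume a known bound $C$ on $C^{\pi^*}$, where $C^\pi=\sup_{s,a}\pi(a|s)/\pi_{\rm ref}(a|s)$.

**Online.** In round $t$, the learner fixes policies $\pi_t^1,\pi_t^2$. A new annotator with prompt $s_t\sim d_0$ then compares one response from each. As in Wu et al., the regret is $\mathrm{Reg}=\sum_{t\le T}\mathrm{SubOpt}(\pi_t^2)$.

### 3.2 Privacy in Human Feedback

Queries are public. Each annotator holds a private table $\mathcal A^2\to\{\pm1\}$, of which one entry is read. A random output is *$(\epsilon,\delta)$-label-private* if it is $(\epsilon,\delta)$-differentially private under a change of one table, with the prompts (offline, the queries) held fixed.

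RR releases a sign $z$ with $\mathbb E[z|y]=\kappa y$. In the central model, only the final output has to be label-private. The next two models lie in between.

**Definition 3.1 (Pan-privacy).** A learner reads the annotators in order and keeps only a state, which includes the queries so far. It is *$(\epsilon,\delta)$-pan-private* if its state at each single time is $(\epsilon,\delta)$-label-private.

This includes sequentially interactive local protocols. It asks for less than the usual definition, which protects a state and the final output jointly.

**Definition 3.2 (Robust aggregation).** The annotators arrive in batches of predetermined sizes, and the transcript begins with public randomness. In a batch $I$, each annotator $i$ independently draws an element $Z_i$ of a commutative semigroup. Its law depends on $i$, her query, her label and the earlier transcript. The queries and $\sum_{i\in I}Z_i$ are then appended to the transcript. Policies depend only on completed batches.

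The protocol is *$(\epsilon,\delta)$-robust* if $\sum_{i\in H}Z_i$ is $(\epsilon,\delta)$-label-private for every earlier transcript, all queries, and every $H\subseteq I$ with $|H|\ge|I|/2$.

Vectors under addition give secure aggregation, and multisets under union give multi-message shuffling. Robustness says that privacy survives when half of a batch drops out or colludes with the learner.

**Definition 3.3 (Pool-based learner).** An offline learner of either kind is *pool-based* if all $n$ queries are published at the start and it chooses the next annotator or batch adaptively. Batches may have any size. Each annotator is used at most once, and the choices are recorded in the state or transcript.

## 4 OFFLINE PRIVATE KL-REGULARIZED RLHF WITH INTERMEDIATE TRUST

### 4.1 Algorithm and Upper Bound

Let $\ell(e)=\min\{\beta e^2,|e|\}$. We measure the distance between rewards by $d(r,r')=\mathbb E_x\,\ell(h_r(x)-h_{r'}(x))$. A *duel* between $r$ and $r'$ uses the statistic

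$$X_{r,r'}(x,y)=\phi(x)\left(y-\frac{h_r(x)+h_{r'}(x)}2\right),\qquad\phi=\mathrm{clip}_{[-1,1]}\big(\beta(h_r-h_{r'})\big).$$

The function $r$ wins if a private estimate of the sum of $X_{r,r'}$ over a batch is positive, and otherwise $r'$ wins. We use two kinds of batches.

- In a *local batch*, annotators apply RR and $y$ is replaced by $z/\kappa$. Any number of duels can share the batch.
- In an *aggregated batch* $I$ with $q$ duels, each annotator sends her $q$ statistics plus independent $\mathcal N(0,\sigma^2/|I|)$ noise, where $\sigma^2=16q\log(2/\delta)/\epsilon^2$.

> **Algorithm 1: Screen, then aggregate**
>
> **Input:** accuracy $\eta$ and list size $N_1=\lceil\beta^2/(\epsilon^2\log(2/\delta))\rceil$. The batch sizes and $\eta$ are set in Appendix B.1.
>
> 1. Discard every $r$ with $C^{\pi_r}>C$.
> 2. If $N>N_1$, use one local batch to run all duels at distance greater than $\eta$. Keep the functions that lose at most $N_1$ duels. Color them with $2N_1+1$ colors so that functions of the same color are within distance $\eta$. Keep one function of each color.
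> 3. For $k=1,2,\dots$, while functions remain:
>    - Extract a maximal family of disjoint sets, each consisting of $2^k$ functions at pairwise distances greater than $8\eta$.
>    - Among the leftover functions, choose a maximal subset with pairwise distances greater than $8\eta$. Its members become *finalists*.
>    - Use one aggregated batch to run all duels within each extracted set. Only the undefeated members of these sets remain.
> 4. Use one aggregated batch to run all duels between finalists at distance greater than $144\eta$. Return $\pi_{\hat r}$ for an undefeated finalist $\hat r$, or $\pi_{\rm ref}$ if there is none.

**Theorem 4.1 (Offline upper bounds).** Each of the following gaps can be achieved with probability at least $0.9$.

(a) With RR, $\mathrm{SubOpt}\lesssim\beta C\log N/(\epsilon^2n)$.

(b) With $(\epsilon,\delta)$-robust aggregation, and also with $(\epsilon,\delta)$-pan-privacy, for any $\delta\in(0,1)$,

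$$\mathrm{SubOpt}\lesssim\frac{\beta C}n\left[\log N+\frac1{\epsilon^2}\log\left(1+\frac{\epsilon\sqrt{N\log(2/\delta)}}\beta\right)\right].$$

(c) With central $(\epsilon,0)$-label privacy, $\mathrm{SubOpt}\lesssim C(\beta+1/\epsilon)\log N/n$.

**Proof sketch:** Every function that survives Step 1 has gap at most $36C\,d(r,r^*)$. A function near $r^*$ is unlikely to lose to a distant one. RR reduces the list from $N$ to $O(N_1)$ functions at a cost logarithmic in $N/N_1$. Aggregation then costs the square root of the list size. The proof is in Appendix B.1.

### 4.2 Lower Bound Analysis

Write $\lambda=\log(2\beta/\epsilon)$. In both theorems below, $2\le C\le1+e^{\beta/2}$, the instance has two responses, and every $r\in\mathcal F$ satisfies $C^{\pi_r}\le C$.

**Theorem 4.2 (Offline lower bound).** Let $N\ge16$ and $\delta\le c(\epsilon/\beta)^4$. For every $n$, there is an instance $(d_0,\pi_{\rm ref},\mathcal F)$ with the following property. Take any $(\epsilon,\delta)$-pan-private learner, or any $(\epsilon,\delta)$-robust aggregation protocol whose batches have size at least $c'\lambda$. Then for some $r^*\in\mathcal F$, with probability at least $1/7$,

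$$\mathrm{SubOpt}\gtrsim\min\left\{\frac1\beta,\ \frac{\beta C}n\left[\log N+\frac1{\epsilon^2}\log\left(1+\frac{\epsilon\sqrt N}\beta\right)\right]\right\}.$$

**Proof sketch:**

- *Step 1:* A hidden index selects the better response at each prompt through a pairwise independent code. Each label is a mixture of an informative and an uninformative part.
- *Step 2:* We track the divergence between the learner's state and its state under fair-coin labels. The divergence is KL, made linear above a cutoff on the likelihood ratio.
- *Step 3:* A new label with bias $\gamma$ adds $O(\gamma^2\epsilon^2)$ to this divergence, as in the local model. It also adds a cross term with the stored information, which is the source of the advantage of noisy sums. Lemma A.2 bounds the cross term using the likelihood ratios from *before* the current prompt arrived. Averaging over the index then makes it small.

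The proof is in Appendices B.2 and B.3. It uses the fact that each new prompt is independent of the current state. The next theorem removes that requirement.

**Theorem 4.3 (Pool-based lower bound).** Let $\log N\ge c'\lambda^2$ and $\delta\le e^{-c'\lambda^2}/n$. There is an instance on which every pool-based $(\epsilon,\delta)$-pan-private or $(\epsilon,\delta)$-robust learner satisfies, for some $r^*$ and with probability at least $1/7$,

$$\mathrm{SubOpt}\gtrsim\min\left\{\frac1\beta,\ \frac{\beta C\log N}{\epsilon^2n\,\lambda}\right\}.$$

The proof is in Appendix B.4.

**Remark 4.4 (Discussion of the parameters).** For $N\le(\beta/\epsilon)^2$, the privacy term in Theorem 4.2 is of order $C\sqrt N/(\epsilon n)$, so aggregation can help. For $N\ge(\beta/\epsilon)^3$, we have $\epsilon\sqrt N/\beta\ge N^{1/6}$. The lower bound then matches Theorem 4.1(a) whenever that rate is below $1/\beta$. In this regime the central model is better by a factor of order at least $\min\{1/\epsilon^2,\beta/\epsilon\}$.

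**Remark 4.5 (Comparison with prior work).** The lower-bound instance of Wu et al. hides one independent bit per prompt. One noisy count per prompt learns these bits, so that instance cannot give Theorem 4.2. Their upper bound uses a class-dependent coefficient $D^2_{\pi^*}$, whereas their lower bound uses $C$. Theorem 4.1 uses $C$, so our upper and lower bounds concern the same family of instances.

## 5 ONLINE PRIVATE KL-REGULARIZED RLHF WITH INTERMEDIATE TRUST

Let $K=|\mathcal A|\ge2$. As a benchmark, we combine RR with a standard Bayesian mixture predictor.

> **Algorithm 2: RR with a mixture predictor.** In round $t$:
>
> 1. Let $\hat h_t$ be the average of $h_r$ over $\mathcal F$, with weights proportional to $\prod_{i<t}(1+\kappa z_ih_r(x_i))$. Put $\hat\Delta_t=2\operatorname{artanh}\hat h_t$.
> 2. Let $\pi_t^1$ be uniform. Let $\pi_t^2$ solve $\pi_t^2=\pi_{\hat r}$, where $\hat r(s,a)=\mathbb E_{a'\sim\pi_t^2(\cdot|s)}\hat\Delta_t(s,a,a')$.
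> 3. Draw the query $x_t$ and observe the RR label $z_t$.

**Theorem 5.1 (Regret upper bound).** Algorithm 2 satisfies $\mathbb E\,\mathrm{Reg}\le18\beta K\log N/\kappa^2$ for every $T$.

**Theorem 5.2 (Regret lower bound).** Let $\beta\ge32\log K$, $N\ge(K\beta/\epsilon)^3$ and $\delta\le c(\epsilon/(K\beta))^4$. There is an instance with the following property. Take any $(\epsilon,\delta)$-pan-private learner, or any $(\epsilon,\delta)$-robust aggregation protocol whose batches have size at least $c'\log(K\beta/\epsilon)$. Then for some $r^*\in\mathcal F$,

$$\mathbb E\,\mathrm{Reg}\gtrsim\min\left\{\frac{T\log K}\beta,\ \frac{\beta K\log N}{\epsilon^2\log K}\right\}.$$

For $K=2$, the class $\{\Delta_r:r\in\mathcal F\}$ can be taken to have eluder dimension (Russo and Van Roy, 2013) at most $\log_2N$.

Both theorems are proved in Appendix C.

**Remark 5.3.** For $K=2$ and large $T$, the minimax regret is $\Theta(\beta\log N/\epsilon^2)$. The lower bound already takes this value with $N$ and $T$ polynomial in $\beta/\epsilon$. Hence these models cannot improve the exponent of $\epsilon$ in the regret bound of Wu et al., even at the price of arbitrary polynomial factors in $\beta$, the eluder dimension and $\log(NT)$.

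## 6 CONCLUSION

For large reward classes, the factor $1/\epsilon^2$ in label-private KL-regularized RLHF persists under robust shuffling, robust secure aggregation and pan-privacy. Removing it requires additional structure in the class or a stronger resource, such as a curator or general secure computation. Three gaps remain: the dependence on $\delta$ for small classes, the factor $\lambda$ for pool-based learners, and the factor $\log K$ online.

# Appendix

## A Useful Lemmas

**Lemma A.1.** Let $y$ be a fair sign and let $W$ be an $(\epsilon,\delta)$-differentially private randomized function of $y$. Then $u=\mathbb E[y|W]$ satisfies $\mathbb E(|u|-\kappa)_+\le\delta$.

*Proof.* Let $q_\pm$ be the densities of $W$ given $y=\pm1$. Since $e^\epsilon=(1+\kappa)/(1-\kappa)$, the expectation equals

$$\frac12\int\big(|q_+-q_-|-\kappa(q_++q_-)\big)_+=\frac{1-\kappa}2\int\big[(q_+-e^\epsilon q_-)_++(q_--e^\epsilon q_+)_+\big]\le\delta.\qquad\blacksquare$$

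For $M\ge1$, define the convex $C^1$ function $f$ and its companion $\psi$ by

$$f(x)=\begin{cases}x\log x,&0<x\le M,\\ x\log M+x-M,&x>M,\end{cases}\qquad\psi(x)=xf'(x)-f(x)=\min\{x,M\}.$$

**Lemma A.2 (One-step inequality).** Let $L$ be a random variable bounded away from $0$ and $\infty$, and let $b$ be a random variable with $|b|\le1/4$. Let $y$ be a fair sign independent of $(L,b)$. Let $W$ be any random variable that determines $b$. Put $L'=\mathbb E[L(1+by)|W]$ and $u=\mathbb E[y|W]$. Then

$$\mathbb Ef(L')-\mathbb Ef(L)\le\mathbb E\big[(bu+2b^2u^2)\,\psi(L)\big].$$

*Proof.* Consider the Bregman divergence $D=f(L)-f'(L')L+\psi(L')\ge0$. Multiply it by $1+by$ and take expectations. The first term gives $\mathbb Ef(L)$, by independence. After conditioning on $W$, the other two give $\mathbb E[-f'(L')L'+(1+bu)\psi(L')]$. Hence

$$\mathbb Ef(L')-\mathbb Ef(L)=\mathbb E[bu\,\psi(L')]-\mathbb E[(1+by)D].\tag{2}$$

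Let $\Psi=|\psi(L')-\psi(L)|$. We have $D=\int|L-x|f''(x)\,dx$, where the integral runs over the interval between $L$ and $L'$. The part of this interval below $M$ is the interval between $\psi(L)$ and $\psi(L')$. On it, $f''(x)=1/x\ge1/(\psi(L)+\Psi)$ and $|L-x|\ge|\psi(L)-x|$. Therefore $\Psi^2\le2D(\psi(L)+\Psi)$, which gives $\Psi\le\sqrt{2D\psi(L)}+2D$.

By the AM–GM inequality and $|bu|\le1/4$,

$$|bu|\,\Psi\le2b^2u^2\psi(L)+\tfrac14D+\tfrac12D\le2b^2u^2\psi(L)+(1+by)D.$$

Substitute $bu\,\psi(L')\le bu\,\psi(L)+|bu|\Psi$ into (2). $\blacksquare$

**Lemma A.3.** If $C^{\pi_r}\le C$ and $C^{\pi^*}\le C$, then $\mathrm{SubOpt}(\pi_r)\le36C\,d(r,r^*)$.

*Proof.* Fix a prompt $s$ and a response $a'$. Let $S=\mathrm{KL}(\pi_r\|\pi^*)+\mathrm{KL}(\pi^*\|\pi_r)$ at $s$, and let $e(a)=(\Delta_r-\Delta_{r^*})(s,a,a')$. Then $S=\beta\sum_a(\pi_r-\pi^*)e$.

Put $t=|\pi_r-\pi^*|/(\pi_r+\pi^*)\le1$. The inequality $(x-x')\log(x/x')\ge2(x-x')^2/(x+x')$ gives $\sum_a(\pi_r+\pi^*)t^2\le S/2$. Also $t\beta|e|\le t^2+\beta\ell(e)$. Thus

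$$S\le S/2+2C\beta\,\mathbb E_{a\sim\pi_{\rm ref}}\ell(e(a)).$$

Average over $a'\sim\pi_{\rm ref}(\cdot|s)$ and $s\sim d_0$, and apply (1). This gives $\mathrm{SubOpt}(\pi_r)\le4C\,\mathbb E\,\ell(\Delta_r-\Delta_{r^*})$. Finally, $2\operatorname{artanh}$ is $3$-Lipschitz on $[-\tanh\frac12,\tanh\frac12]$, and $\ell(3x)\le9\ell(x)$. $\blacksquare$

## B Proofs of Section 4

### B.1 Proof of Theorem 4.1

**Lemma B.1.** Suppose $d(r,r')\ge\max\{\eta,8d(r,r^*)\}$ and $t\ge1$. Then $r$ loses to $r'$ with probability at most $2e^{-t}$ in each of these cases:

- the batch is local and has size at least $c'\beta t/(\epsilon^2\eta)$;
- the batch is aggregated, has $q$ duels, and has size at least $c'\big(\beta t+\sqrt{qt\log(2/\delta)}/\epsilon\big)/\eta$.

*Proof.* Write $d=d(r,r')$. We have $\mathbb E[\phi(h_r-h_{r'})]=d$ and $\mathbb E\phi^2\le\beta d$. For every real $e$, we also have $|\phi e|\le\phi^2/(4\beta)+\ell(e)$. Hence

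$$\mathbb EX_{r,r'}=d/2+\mathbb E[\phi(h_{r^*}-h_r)]\ge d/4-d(r,r^*)\ge d/8.$$

The statistic has absolute value at most $2$ and second moment at most $4\beta d$. With RR, its mean is unchanged and these bounds become $2/\kappa$ and $4\beta d/\kappa^2$. By Bernstein's inequality, its average over the batch $I$ exceeds $d/16$ except with probability $e^{-t}$. In an aggregated batch, the averaged noise is below $-d/16$ with probability at most $\exp(-|I|^2d^2/(512\sigma^2))\le e^{-t}$. $\blacksquare$

By Lemma A.3, it suffices to bound $d(\hat r,r^*)$. Since $d\le1$, we may assume $\eta\le1$, so rounding the batch sizes costs only a constant factor. We will use $d(r,r'')\le2d(r,r')+2d(r',r'')$, which holds because $\sqrt\ell$ is subadditive. All three procedures begin with Step 1.

**Part (a).** Run all duels at distance greater than $\eta$ on one local batch, and return an undefeated function. With $t=\log(20N)$, the function $r^*$ wins all its duels with probability at least $0.9$. The output is then within $\eta$ of $r^*$, and Lemma B.1 allows $\eta\asymp\beta\log N/(\epsilon^2n)$.

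**Part (b).** Put $\zeta=\epsilon\sqrt{N\log(2/\delta)}/\beta$. If $\log(2/\delta)>\beta^2/\epsilon^2$, then $\zeta>\sqrt N$ and part (a) suffices. Otherwise we run Algorithm 1, and $N_1\le2\beta^2/(\epsilon^2\log(2/\delta))$.

*Privacy.* Each annotator takes part in one batch. A vector of $q$ statistics has $\ell_2$-sensitivity $2\sqrt q$. Adding Gaussian noise of variance $\sigma^2/2$ to each coordinate therefore gives $(\epsilon,\delta)$-privacy (Dwork and Roth, 2014, Theorem A.1). Any half of a batch supplies that much noise. A pan-private learner adds half of the noise variance before the batch and half after it. Local batches are private in both models.

*Step 2.* Among the functions that lose at most $N_1$ duels, any $j$ of them span at most $N_1j$ duels, since every duel has a loser. So every subgraph of their duel graph has a vertex of degree at most $2N_1$, and the required coloring exists.

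Take $t=\log(60N/N_1)$. By Markov's inequality, $r^*$ loses more than $N_1$ duels with probability at most $1/30$. Otherwise, the list entering Step 3 contains some $r_1$ with $d(r_1,r^*)\le\eta$. That list has at most $N'=\min\{N,3N_1\}$ members.

*Step 3.* Each extracted set has at most one undefeated member. So round $k$ starts with at most $N'2^{-k(k-1)/2}$ functions and has at most $N'2^{-k(k-3)/2}$ duels. The number of rounds is $R\le1+\sqrt{2\log_2N'}$. By maximality, round $k$ creates fewer than $2^k$ finalists, so there are at most $2^{R+1}\lesssim N'^{1/4}$ in total.

Take $t=2k+7$ in round $k$. The probability that $r_1$ ever loses is at most $\sum_k2^{k+1}e^{-2k-7}\le1/30$. If it never loses, it is eventually a leftover. Some finalist $r_2$ then has $d(r_2,r_1)\le8\eta$, and so $d(r_2,r^*)\le18\eta$.

*Step 4.* There are $O(\sqrt{N'})$ duels. With $t=\log(60N')$, the function $r_2$ wins all its duels except with probability $1/30$. Then $d(\hat r,r_2)\le144\eta$, and so $d(\hat r,r^*)\le324\eta$.

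*Sample size.* Summing the batch sizes from Lemma B.1 gives a total of order

$$\frac1\eta\left[\beta\log N+\frac{\sqrt{N'\log(2/\delta)}}\epsilon+\mathbf 1\{N>N_1\}\frac\beta{\epsilon^2}\log\frac{60N}{N_1}\right].$$

If $N\le N_1$, then $\zeta\le\sqrt2$ and the middle term equals $\beta\zeta/\epsilon^2$. If $N>N_1$, then $1<N/N_1\le\zeta^2$ and the middle term is $O(\beta/\epsilon^2)$. In both cases the bracket is $O(\beta\log N+\beta\epsilon^{-2}\log(1+\zeta))$. Choose $\eta$ to be a large constant times this quantity divided by $n$.

**Part (c).** Let $\bar X(r,r')=-\bar X(r',r)$ be the average of $X_{r,r'}$ over the raw sample, and let $U(r)=\min_{r'}\bar X(r,r')$. We have $\mathbb E\bar X(r^*,r)=d(r^*,r)/2$. By Bernstein's inequality, with probability at least $0.95$,

$$\bar X(r^*,r)\ge d(r^*,r)/4-c'\beta\log N/n\quad\text{for all }r.$$

On this event, $U(r^*)-U(r)\ge d(r^*,r)/4-2c'\beta\log N/n$. The score $U$ has sensitivity $2/n$, so drawing $\hat r$ with probability proportional to $e^{\epsilon nU(r)/4}$ is $(\epsilon,0)$-private. With probability at least $0.95$, this draw satisfies $U(r^*)-U(\hat r)\le4\log(20N)/(\epsilon n)$. Combining the two bounds proves the claim. $\blacksquare$

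### B.2 The Hard Instances

**Codes and groups.** A *code* is a family of functions $\theta_1,\dots,\theta_{N_0}$ from a finite set $\mathcal S_0$ to $[K]$. It is *pairwise independent* if, for uniform $s$, the values $\theta_j(s)$ are uniform and pairwise independent. One example is $\mathcal S_0=[K]^{N_0}$ with $\theta_j(s)=s_j$.

The prompts form $G=\lfloor\log N/\log N_0\rfloor$ copies of $\mathcal S_0$, called *groups*. Each group has mass $p\le1/G$, spread uniformly. The remaining mass is on a prompt with zero rewards.

Rewards are indexed by $v\in[N_0]^G$, which we draw uniformly. The *target* at prompt $s$ of group $g$ is $\theta_{v_g}(s)$. A policy makes a *mistake* at a prompt if its most likely response, with ties broken in a fixed way, is not the target. Let $e_g$ be its fraction of mistakes in group $g$.

**Offline rewards.** Take $K=2$ and $\pi_{\rm ref}(1|s)=1/C$. Put

$$\tau_0=\beta^{-1}\log(C-1)\in[0,\tfrac12],\qquad\tau=\frac1{16\beta},\qquad\gamma=4\tau\le\frac14.$$

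Set $r(s,2)=1/4$ and $r(s,1)=1/4+\tau_0\pm\tau$, with the plus sign when the target is $1$. The optimal policy gives the target probability $1/(1+e^{-1/16})$, and its concentrability is at most $C$. At a mistake, the target has probability at most $1/2$. By (1) and Pinsker's inequality,

$$\mathrm{SubOpt}\gtrsim\frac p\beta\sum_ge_g.\tag{3}$$

**Active annotators.** Fix a group $g$ and condition on the other coordinates of $v$. Write $V=v_g$. Call an offline annotator *relevant* if her prompt is in group $g$ and $a^1\ne a^2$. The labels can be generated as follows.

> **(★)** Each relevant annotator is independently *active* with probability $\omega\le1/8$. An active label has mean $\gamma\big(\mathbf 1\{\theta_V(s)=a^1\}-\mathbf 1\{\theta_V(s)=a^2\}\big)$. The laws of all other labels do not depend on $V$.

To check this, note that the pair $(1,2)$ has label mean $h_\pm=\tanh((\tau_0\pm\tau)/2)$. Take $\omega=(h_+-h_-)/(2\gamma)\le1/8$, and give an inactive label the mean $(h_++h_-)/(2(1-\omega))\in[-1,1]$. Reverse the signs for the pair $(2,1)$.

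For a parameter $m$ chosen below, we set

$$p=\min\{1/G,\ Cm/(2n)\}.\tag{4}$$

The expected number of relevant annotators is then at most $m$.

Call a batch *crowded* if more than half of its members are active. Given the past and the queries, a batch $I$ is crowded with probability at most $2^{|I|}8^{-|I|/2}=2^{-|I|/2}$. Only batches with a relevant member can be crowded. Therefore, also for adaptively chosen batches,

$$\mathbb P(\text{more than }m\text{ are active})\le\tfrac18,\qquad\mathbb P(\text{some batch of size}\ge n_0\text{ is crowded})\le m2^{-n_0/2}.\tag{5}$$

### B.3 Proof of Theorem 4.2

We allow general $K\ge2$ and $\gamma\le1/4$, for later use online. Define

$$\Lambda=\frac K{\gamma\kappa}\ge16,\qquad m^*=\frac K{64\gamma^2\kappa^2}\log\left(1+\frac{\sqrt{N_0}}\Lambda\right).$$

**Lemma B.2 (Identification).** Fix a pairwise independent code with $N_0\ge16$, and let $V$ be uniform on $[N_0]$. Consider a process with at most $m^*$ steps and an initial state $W_0$ independent of $V$.

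Step $t$ starts from $W_{t-1}$ and fresh randomness. It receives a fresh uniform $s_t\in\mathcal S_0$, selects $(a_t^1,a_t^2)$, and reads a label $y_t$ with the active mean in (★). It returns a state $W_t$ that records $(s_t,a_t^1,a_t^2)$.

Let $\mathbb P_0$ be the law of the process when all labels are fair signs, and let $u_t=\mathbb E_0[y_t|W_t]$. Suppose that $\mathbb E_0(|u_t|-\kappa)_+\le\kappa/N_0$ for every $t$. Then every guess $\hat V$ made from the last state has $\mathbb P(\hat V=V)\le1/2$.

*Proof.* Put $\zeta=\sqrt{N_0}/\Lambda$, $M=\max\{4,\zeta^2\}$ and $\rho=\sqrt{M/N_0}$. Then $\gamma\kappa/K\le\rho\le1/2$. Let $L_j^t$ be the density of $W_t$ given $V=j$ with respect to its law under $\mathbb P_0$. Define

$$\Phi_t=\frac1{N_0}\sum_j\mathbb E_0f(L_j^t),\qquad\text{so that }\Phi_0=0.$$

**Step 1: One update.** Let $b_j$ be the mean of $y_t$ when $V=j$, as a function of the query. Then

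$$L_j^t=\mathbb E_0\big[L_j^{t-1}(1+b_jy_t)\,\big|\,W_t\big].$$

In particular, $(3/4)^t\le L_j^t\le(5/4)^t$. With $\psi_j=\min\{L_j^{t-1},M\}$, Lemma A.2 gives

$$\Phi_t-\Phi_{t-1}\le\mathbb E_0\,\frac1{N_0}\sum_j(b_ju_t+2b_j^2u_t^2)\,\psi_j.\tag{6}$$

**Step 2: Cancellation over the index.** For $a\in[K]$, let

$$\xi_a=\frac1{N_0}\sum_j\left(\mathbf 1\{\theta_j(s_t)=a\}-\frac1K\right)\psi_j,\qquad\xi=\max_a|\xi_a|.$$

The variables $\psi_j$ are independent of $s_t$. They satisfy $\mathbb E_0\psi_j\le1$ and $\mathbb E_0\psi_j^2\le M$. Pairwise independence therefore gives $\mathbb E_0\xi^2\le\sum_a\mathbb E_0\xi_a^2\le M/N_0=\rho^2$. Whichever pair the step selects,

$$\Big|\frac1{N_0}\sum_jb_j\psi_j\Big|\le2\gamma\xi,\qquad\frac1{N_0}\sum_jb_j^2\psi_j\le2\gamma^2\Big(\frac1{KN_0}\sum_j\psi_j+\xi\Big).$$

The map $u\mapsto b_ju+2b_j^2u^2$ is $2\gamma$-Lipschitz on $[-1,1]$. So clipping $u_t$ to $[-\kappa,\kappa]$ changes the right side of (6) by at most $2\gamma M\kappa/N_0\le\gamma\kappa\rho$. Since $u_t$ does not depend on $j$, we obtain

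$$\Phi_t-\Phi_{t-1}\le\gamma\kappa\rho+2\gamma\kappa\rho+4\gamma^2\kappa^2(1/K+\rho)\le8\gamma\kappa\rho.$$

The final value $\Phi$ of the potential therefore satisfies

$$\Phi\le8\gamma\kappa\rho\,m^*=\frac{\sqrt M}{8\zeta}\log(1+\zeta)\le\frac14\log M.$$

The last inequality uses $\log(1+\zeta)\le\zeta$ when $\zeta\le2$, and $1+\zeta\le\zeta^2$ when $\zeta>2$.

**Step 3: From the potential to the guess.** The tangents to $f$ at $1$ and at $M$ give

$$f(x)\ge x-1+\mathbf 1\{\hat V=j\}(x\log M-M).$$

Substitute the final likelihood ratio for $x$, take $\mathbb E_0$, and average over $j$. This yields $\Phi\ge\mathbb P(\hat V=V)\log M-M/N_0$. Hence $\mathbb P(\hat V=V)\le\frac14+\frac1{4\log4}<\frac12$. $\blacksquare$

Now take a pairwise independent code with $N_0=\min\{N,2^{\lceil3\log_2\Lambda\rceil}\}$. Then $16\le N_0\le2\Lambda^3$ and $m^*\le\Lambda^3$. Moreover,

$$Gm^*\gtrsim\frac K{\gamma^2\kappa^2}\log\left(1+\frac{\sqrt N}\Lambda\right).\tag{7}$$

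This is immediate if $N_0=N$. Otherwise, it follows from $\sqrt{N_0}/\Lambda\ge N_0^{1/6}$ and $G\log N_0\ge\frac12\log N$.

**Lemma B.3.** Suppose that (★) holds, that the expected number of relevant annotators is at most $m^*$, and that $\delta\le\kappa/(2\Lambda^3)$. Consider a policy computed by an $(\epsilon,\delta)$-pan-private learner, or by an $(\epsilon,\delta)$-robust protocol with batches of size at least $6\log_2(2\Lambda)$. Then $\mathbb P(e_g\ge1/4)\ge1/4$.

*Proof.* The set of active annotators is independent of $V$. By (5), with probability at least $3/4$ it has at most $m^*$ members and no batch is crowded. Condition on such a set. The active prompts are then independent and uniform on $\mathcal S_0$, and every other annotator can be simulated without knowing $V$. We form a process as in Lemma B.2, with one step per active annotator.

For a pan-private learner, let $W_t$ be its state just after the $t$-th active annotator. Under $\mathbb P_0$, we may take her table to be constant and equal to $y_t$. This sign is independent of all prompts and all other tables, so $W_t$ is $(\epsilon,\delta)$-private in $y_t$.

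For an aggregation protocol, commutativity lets us add the messages of the inactive members of each batch first. We then add the active members one at a time. Let $W_t$ consist of the earlier transcript, the queries processed so far, and the partial sum just after the $t$-th active member. This sum covers at least half of the batch, so $W_t$ is again $(\epsilon,\delta)$-private in $y_t$. No message depends on another query in its own batch, so each active prompt is fresh.

In both cases Lemma A.1 verifies the hypothesis of Lemma B.2. Removing the conditioning, every guess of $V$ succeeds with probability at most $1/2+1/4$. Distinct codewords disagree on at least half of $\mathcal S_0$. So if $e_g<1/4$, the codeword nearest to the policy's most likely responses is $\theta_V$. Thus $\mathbb P(e_g<1/4)\le3/4$. $\blacksquare$

**Proof of Theorem 4.2.** Take $m=m^*$ in (4). Here $16\beta/\epsilon\le\Lambda\le24\beta/\epsilon$, so the hypotheses of Lemma B.3 hold for suitable $c,c'$.

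A random variable in $[0,1]$ with mean at least $1/4$ is at least $1/8$ with probability at least $1/7$. Apply this to the fraction of groups with $e_g\ge1/4$. By (3) and (4), with probability at least $1/7$,

$$\mathrm{SubOpt}\gtrsim\frac{Gp}\beta\gtrsim\min\left\{\frac1\beta,\ \frac{CGm}{\beta n}\right\}.\tag{8}$$

This holds for uniform $v$, and hence for some fixed $v$. Substituting (7) gives the privacy term of the theorem.

For the term $\beta C\log N/n$, take instead $N_0=16$ and $m=\gamma^{-2}\log2$. Each active label has KL divergence at most $\gamma^2$ from a fair sign. Given a set of at most $m$ active annotators, the raw data therefore carry at most $\log2$ nats about $V$. Fano's inequality bounds the probability of guessing $V$ by $2\log2/\log16=1/2$. As above, $\mathbb P(e_g\ge1/4)\ge1/4$, and (8) holds with $Gm\gtrsim\beta^2\log N$.

Use whichever of the two instances gives the larger bound. $\blacksquare$

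### B.4 Proof of Theorem 4.3

**Lemma B.4.** Let $m'\le m$ be integers, and let $\mu_0,\dots,\mu_{m'}$ be $4k$-wise independent fair signs. Given $\mu$, let $y_1,\dots,y_{m'}$ be independent signs with means $\gamma\mu_i$, where $\gamma\le1/4$.

Consider a process with $m$ steps and an initial state independent of $(\mu,y)$. Step $t$ starts from $W_{t-1}$ and fresh randomness, selects at most $k$ unread labels, and reads them. It returns a state $W_t$ that records all selections so far.

If every $W_t$ is $(\epsilon,\delta')$-differentially private in $y$, then every sign $\hat\mu$ computed from $W_m$ satisfies

$$|\mathbb E[\hat\mu\mu_0]|\le m4^{-k}e^{8\gamma^2\kappa^2m}+(m+1)^{k+2}\delta'.$$

*Proof.* Under $\mathbb P_0$, let the labels be fair signs independent of $\mu$. Write $y_A=\prod_{i\in A}y_i$, and define $\mu_A$ likewise. Let $R_t$ be the set of indices read by step $t$. The likelihood ratio of the trajectory is

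$$\prod_{i\in R_m}(1+\gamma\mu_iy_i)=\sum_{A\subseteq R_m,\ |A|<k}\gamma^{|A|}\mu_Ay_A+\sum_{t=1}^mH_t\prod_{i\in R_m\setminus R_t}(1+\gamma\mu_iy_i).$$

Here $H_t$ is the sum of $\gamma^{|A|}\mu_Ay_A$ over the sets $A\subseteq R_t$ with $|A\cap R_{t-1}|<k\le|A|$. The identity groups monomials by the step at which their degree first reaches $k$. All sets in $H_t$ have size less than $2k$.

After multiplication by $\hat\mu\mu_0$, the first sum has mean zero under $\mathbb P_0$. For the $t$-th remaining term, condition on $\mu$, $W_t$ and the labels already read. The conditional mean of $\hat\mu\prod_{i\in R_m\setminus R_t}(1+\gamma\mu_iy_i)$ is the expected output when the process continues from $W_t$ with biased labels. It depends only on $(\mu,W_t)$ and lies in $[-1,1]$.

The monomials $\mu_A$ with $|A|<2k$ are orthonormal. Applying Cauchy–Schwarz in $\mu$ therefore gives

$$|\mathbb E[\hat\mu\mu_0]|\le\sum_t\mathbb E_0\big|\mathbb E_0[H_t|\mu,W_t]\big|\le\sum_t\mathbb E_0\Big(\sum_{k\le|A|<2k}\gamma^{2|A|}\,\mathbb E_0[y_A|W_t]^2\Big)^{1/2}.\tag{9}$$

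Fix $t$, and let $P$ be the posterior law of $y$ given $W_t$ under $\mathbb P_0$. Define a law $Q$ by clipping each conditional mean $\mathbb E_P[y_i|y_{<i}]$ to $[-\kappa,\kappa]$. Apply Lemma A.1 to $(W_t,y_{<i})$ and couple the two laws one coordinate at a time. This gives $\mathbb E_0\mathrm{TV}(P,Q)\le m\delta'/2$.

Let $y,y'$ be independent draws from $Q$. Since $16\gamma^2\le1$, successive conditioning gives

$$\sum_A(16\gamma^2)^{|A|}(\mathbb E_Qy_A)^2=\mathbb E\prod_i(1+16\gamma^2y_iy_i')\le(1+16\gamma^2\kappa^2)^m.$$

With $Q$ in place of $P$, the square root in (9) is thus at most $4^{-k}e^{8\gamma^2\kappa^2m}$. There are at most $(m+1)^{2k}$ sets in the sum, so returning to $P$ adds at most $2(m+1)^k\,\mathrm{TV}(P,Q)$. Take expectations and sum over $t$. $\blacksquare$

**Proof of Theorem 4.3.**

**Step 1: The code.** Let $m=\lfloor k/(16\gamma^2\kappa^2)\rfloor$, where the integer $k\asymp\lambda$ is large enough that $m2^{-k/2}\le1/200$. Then $\log(m+1)\lesssim\lambda$.

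Let $\mathcal S_0$ be a field of characteristic two with $100(m+1)^2\le|\mathcal S_0|<200(m+1)^2$. Index the code by polynomials $j$ of degree less than $4k$, and let the first bit of $j(s)$ determine $\theta_j(s)$. For a uniform index, the values at distinct prompts are uniform and $4k$-wise independent.

We have $\log N_0\lesssim k\lambda$. So $N_0\le N$ for suitable $c'$, and $Gm\gtrsim\beta^2\log N/(\epsilon^2\lambda)$. Use the instance of Appendix B.2 with this code.

**Step 2: Conditioning.** Draw an independent uniform test prompt from group $g$. Condition on it, on all queries, on the set of active annotators and on all inactive labels. These are jointly independent of $V$. With probability at least $1-1/8-1/200$, at most $m$ annotators are active, and their prompts and the test prompt are all distinct.

On this event, let $\mu_0$ encode the target at the test prompt, and let $\gamma\mu_i$ be the mean of the $i$-th active label. These signs are as in Lemma B.4. Let $\hat\mu$ encode the output policy's most likely response at the test prompt.

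**Step 3: The process.** For a pan-private learner, end a step after each active annotator, or when the learner halts. Each such stopping time is determined by the recorded choices. Summing the privacy inequality over its at most $n$ values shows that the stopped state is $(\epsilon,n\delta)$-private.

For an aggregation protocol, end a step after each batch that has between $1$ and $k$ active members. If a batch has more than $k$ active members and is not crowded, add its inactive members first and use one step per active member. If such a batch is crowded, halt before it with an arbitrary output. By (5), this changes the output with probability at most $1/200$.

The transcript before an annotator's batch does not depend on her label. Given that transcript, each state either ignores her label or is a post-processing of one sum over at least half of her batch. So every state is $(\epsilon,\delta)$-private.

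In both cases, pad the process with idle steps to length $m$.

**Step 4: Conclusion.** We have $8\gamma^2\kappa^2m\le k/2$. Lemma B.4 with $\delta'=n\delta\le e^{-c'\lambda^2}$ therefore gives

$$|\mathbb E[\hat\mu\mu_0]|\le m2^{-k}+(m+1)^{k+2}n\delta\le1/100$$

for suitable $c'$. Hence

$$\mathbb Ee_g\ge\left(1-\tfrac18-\tfrac1{200}\right)\cdot\tfrac{0.99}2-\tfrac1{200}\ge\tfrac14.$$

The average of the $e_g$ is thus at least $1/8$ with probability at least $1/7$. This gives (8), and the bound on $Gm$ from Step 1 proves the theorem. $\blacksquare$

## C Proofs of Section 5

**Proof of Theorem 5.1.** At each prompt, the equation for $\pi_t^2$ has a solution by Brouwer's fixed-point theorem. The mixture likelihoods telescope, so

$$\sum_t\log\frac{1+\kappa z_th_{r^*}(x_t)}{1+\kappa z_t\hat h_t(x_t)}\le\log N.$$

Taking expectations and applying Pinsker's inequality gives

$$\sum_t\mathbb E\big(\hat h_t(x_t)-h_{r^*}(x_t)\big)^2\le2\log N/\kappa^2.\tag{10}$$

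Fix $t$ and $s$, and let $e(a)=\mathbb E_{a'\sim\pi_t^2}(\hat\Delta_t-\Delta_{r^*})(s,a,a')$. This differs from $\hat r(s,a)-r^*(s,a)$ by a constant. By Pinsker's inequality, the symmetrized KL divergence $S$ between $\pi_t^2$ and $\pi^*$ at $s$ satisfies

$$S=\beta\langle\pi_t^2-\pi^*,e\rangle\le\beta\sqrt S\,\|e\|_\infty.$$

So the gap at $s$ is at most $\beta\|e\|_\infty^2$. Jensen's inequality and the Lipschitz bound in the proof of Lemma A.3 give

$$\|e\|_\infty^2\le\sum_ae(a)^2\le9K\,\mathbb E_{a\sim\pi_t^1,\,a'\sim\pi_t^2}(\hat h_t-h_{r^*})^2(s,a,a').$$

Average over $s$, sum over $t$, and apply (10). $\blacksquare$

**Proof of Theorem 5.2.** Put $\tau=2\log K/\beta$ and $\gamma=4\tau\le1/4$. Use the code of Appendix B.3, group mass $p=1/G$, and a uniform reference policy. Give the target reward $\tau$ and every other response reward $0$.

Call an annotator relevant if her prompt is in group $g$. Then (★) holds for every choice of responses, with $\omega=\tanh(\tau/2)/\gamma\le1/8$ and with fair signs as the labels of the inactive relevant annotators. We have $2\Lambda^3\le(K\beta/\epsilon)^3\le N$. So (7) gives

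$$Gm^*\gtrsim\frac{K\beta^2\log N}{\epsilon^2\log^2K}.$$

If $t-1\le Gm^*$, the expected number of relevant annotators before round $t$ is at most $m^*$. For suitable $c,c'$, Lemma B.3 then gives $\mathbb Ee_g\ge1/16$ for the policy $\pi_t^2$ and every group $g$.

The optimal policy puts mass $(K-1)/(K^2+K-1)\le1/(K+2)$ off the target. A policy that makes a mistake puts mass at least $1/2$ there. By data processing, its KL divergence from $\pi^*$ at that prompt is at least

$$\frac12\log\frac{(K+2)^2}{4(K+1)}\gtrsim\log K.$$

By (1), each of at least $\min\{T,Gm^*\}$ rounds therefore has expected gap $\gtrsim\log K/\beta$. This proves the regret bound for uniform $v$, and hence for some fixed $v$.

It remains to bound the eluder dimension when $K=2$. Here $N_0=2^q$ for an integer $q$. Identify the two responses with $\mathbb F_2$, and use the pairwise independent code $\theta_j(s,s')=\langle j,s\rangle+s'$, where $j,s\in\mathbb F_2^q$ and $s'\in\mathbb F_2$.

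Any two functions $\Delta_r$ differ by $0$ or $\pm2\tau$ at each query. So a query is independent of its predecessors, in the eluder sense, only if two of these functions agree on all the predecessors and differ on it. Within one group, the vectors $s$ along such a sequence must be linearly independent. The sequence therefore has length at most $Gq\le\log_2N$. $\blacksquare$
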